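# Local Context Bounds for Annotated Stack Trees with One Register

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground annotated stack tree rewrite systems model higher-order programs with fork and join. In the presence of a global state, backwards reachability is known to preserve regularity if the state changes a bounded number of times in the whole run. We ask whether it is enough that each thread *notices* a bounded number of changes, where a thread is any path through the forks and joins.

We show that it is, when the global state is one finite read/write register and the total number of atomic updates is bounded. The numbers of threads, reads and writes are unrestricted. Every such run can be rescheduled so that only boundedly many writes are read by steps that do not causally depend on them. The resulting algorithm runs in $n$-EXPTIME at order $n$ when the local bound, the register and the tree arity are fixed, which is optimal. In contrast, reachability of a regular set is undecidable at order 1 if every thread may perform one atomic update, or if there are two registers and every thread may read twice.

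## 1 Introduction

Callbacks often consult a variable that the rest of the program keeps changing. Consider the following loop, in which `spawn` runs its argument in parallel with the caller.

```
while (more()) {
    status = BUSY;
    spawn(function () { if (status == IDLE) { ..use closure.. } });
    status = IDLE;
}
```

There is no bound on the number of callbacks, or on the number of times `status` changes. However, the loop never reads the variable, and each callback reads it once.

Hague and Penelle [7] introduced *ground annotated stack tree rewrite systems* (GASTRSs) to model programs in this style. A configuration is a tree of higher-order stacks. A fork copies a stack, with its closure information, to new leaves, and a join returns control to the parent. They showed that the trees which can reach a regular set form a computable regular set. They also extended this result to systems with a global state, provided that the state changes at most $\iota$ times in a run. In the example, such an analysis stops after about $\iota/2$ iterations.

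It is natural to ask whether the bound has to be global. Suppose we charge a thread only when it reads a value different from the one it last read or wrote, and we bound the charge to each thread. Information can now be relayed through arbitrarily many threads, each reading what the previous one wrote. Moreover, joins and regular target sets can insist that all of these threads succeed. Thus we can neither discard threads nor duplicate them.

**Contributions.** We treat the global state as a register supporting reads, writes and atomic updates. A thread is a path through the forks and joins of a run. Charges are therefore inherited at a fork, and a join keeps the largest. A run is *$(k,\iota)$-bounded* if each thread is charged at most $k$ times and there are at most $\iota$ atomic updates in total. The context-bounded runs of [7] are a special case.

Our main contribution is a cutoff theorem (Theorem 4.1). Every $(k,\iota)$-bounded run can be rescheduled, keeping its steps and its final configuration, so that all but $K$ of its writes are read only by steps that causally depend on them. The number $K$ depends only on $k$, $\iota$ and the number of register values. For fixed $k$ it is exponential in a polynomial of the number of values, and exponential growth is unavoidable already for $k=2$.

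From this we obtain that backwards reachability along $(k,\iota)$-bounded runs effectively preserves regularity at every order $n$ (Theorem 5.1). When $k$, the register and the tree arity are fixed, the problem is $n$-EXPTIME-complete, as it is with no global state at all.

Finally, we show that three natural variations are undecidable, even at order 1 and without joins (Theorem 6.1). These are bounding the writes of each thread instead of what it notices, bounding atomic updates per thread instead of globally, and adding a second register.

**Related Work.** Context bounding is due to Qadeer and Rehof [14]. Lin [11] studied the corresponding restriction of ground tree rewrite systems. GASTRSs build on Penelle's higher-order stack trees [13]. We use the saturation algorithm of [7] as a black box.

The closest restriction to ours is that of Atig, Bouajjani and Qadeer [2], who bound the context switches of each thread and pass the count on to spawned threads. They decide reachability of a global state for pushdown threads without joins or stack copying. This problem is 2EXPSPACE-complete [3]. In senescent ground tree rewrite systems [6], a node freezes if it stays idle through too many state changes. Reachability of a state is then Ackermann-complete, while reachability of a regular set is undecidable. Both models allow unboundedly many atomic updates, which we do not. In return we obtain regular backwards reachability sets, with joins and higher-order stacks. Bounded-stage analysis [1] takes a different route: it fixes the number of processes and bounds how often the writer changes.

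The weakness of read/write registers has been exploited in parameterised verification [4, 5, 9], including with dynamic process creation [12]. Those results rely on having arbitrarily many identical copies of a process, so that its writes can be repeated at will. Here every write occurs exactly once. Our cutoff is similar in spirit to the shortening theorems for immediate observation nets [16], where finite-state tokens observe one another.

Our proofs use two known devices: the arch factorisation of a word [8], and guessing the phases of a run in advance [7, 10]. The undecidability proofs start from the usual idea of synchronising two pushdown threads [15].

## 2 Preliminaries

We fix an order $n\ge 1$ and a maximum tree arity $d\ge 2$ throughout. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

#### Annotated Stack Trees

An order-1 annotated stack is a sequence of symbols from a finite alphabet $\Sigma$, each annotated by a stack. An order-$(i+1)$ stack is a sequence of order-$i$ stacks. The stack operations (rewrite, push, pop and collapse) are partial functions on order-$n$ stacks. We adopt the definitions and conventions of [7], including a bottom-of-stack symbol. Beyond Theorem 2.1 below, we only need that the order-1 operations can simulate an ordinary pushdown store.

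Let $\mathbb P$ be a finite set of control states. An *annotated stack tree* is a finite ordered tree of arity at most $d$ in which every node carries an order-$n$ stack and every leaf also carries a control state. There are three kinds of *tree operation*.

- $p\xrightarrow{o}p'$ applies the stack operation $o$ at a leaf in state $p$, and changes the state to $p'$.
- The *fork* $p\xrightarrow{+}(p_1,\dots,p_m)$ adds $m$ children to a leaf in state $p$. They have states $p_1,\dots,p_m$ and copies of its stack.
- The *join* $(p_1,\dots,p_m)\xrightarrow{-}p$ applies to a node whose children are exactly $m$ leaves, in states $p_1,\dots,p_m$. It deletes them and gives the node the state $p$.

A GASTRS is given by $\Sigma$, $\mathbb P$ and a finite set of tree operations.

#### Regular Sets

A *stack tree automaton* labels a tree bottom-up with states, beginning with the control states at the leaves. A transition $q\leftarrow(q_1,r_1),\dots,(q_m,r_m)$ allows the label $q$ at a node with $m$ children if, for each $i$, the $i$th child has label $q_i$ and its stack is accepted from the state $r_i$ of a stack automaton. Acceptance is determined in the same way by the label and stack of the root. This is the format of [7, Appendix A.6]. Since $d$ is fixed, it can be converted to and from the main format of [7] in polynomial time.

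We write $\mathcal L(\mathcal T)$ for the set accepted by $\mathcal T$ and call such sets *regular*. They are effectively closed under union, by a disjoint union of automata, and membership is decidable in polynomial time [7, Appendix A].

**Theorem 2.1 ([7, Theorem 4.1 and Appendix D]).** *Given an order-$n$ GASTRS and a stack tree automaton $\mathcal T$, the set of trees that can reach $\mathcal L(\mathcal T)$ is regular, and an automaton for it is computable in time $\exp_n$ of a polynomial in the input size. Deciding whether a given tree belongs to this set is $n$-EXPTIME-hard.*

## 3 Local Context Bounds

### 3.1 GASTRS with a Register

**Definition 3.1 (GASTRS with a Register).** A *GASTRS with a register* is a tuple $(\Sigma,\mathbb P,\mathbb G,\mathcal R)$, where $\mathbb G$ is a finite set of values and $\mathcal R$ is a finite set of rules $(\theta,\alpha)$. Here $\theta$ is a tree operation and $\alpha$ is one of the *actions*
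$$\mathrm{skip},\qquad \mathrm{rd}(g),\qquad \mathrm{wr}(g),\qquad \mathrm{upd}(g',g)\qquad\qquad(g,g'\in\mathbb G).$$

A configuration is a pair $(g,t)$ of a value and a tree. A rule applies $\theta$ to the tree and $\alpha$ to the register in a single step. The action skip ignores the register. A *read* $\mathrm{rd}(g)$ requires it to hold $g$. A *write* $\mathrm{wr}(g)$ sets it to $g$, whatever it held before. An *update* $\mathrm{upd}(g',g)$ requires it to hold $g'$ and sets it to $g$.

Reads, writes and updates are *accesses*, and in each case $g$ is the *value* of the access. Writes and updates are *stores*. A *run* is a finite sequence of steps. A *tree run* is defined in the same way, except that the requirements on the register are ignored.

### 3.2 Threads and Levels

Each step *consumes* some leaves and *produces* new ones. A stack operation consumes one and produces one, a fork consumes one and produces $m$, and a join consumes $m$ and produces one. We begin each tree run from $(g,t)$ with a dummy step $e_0$, which has action $\mathrm{wr}(g)$ and produces the leaves of $t$.

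We write $e\to f$ if step $f$ consumes a leaf produced by step $e$. The *causal order* $\le$ is the reflexive and transitive closure of $\to$. Its least element is $e_0$. Note that communication through the register does not contribute to this order.

**Lemma 3.1 (Reordering).** *Every linear extension of the causal order of a tree run is a tree run with the same final tree and the same relation $\to$.*

*Proof.* Any two linear extensions are connected by swaps of adjacent incomparable steps. So let $f$ directly follow $e$, with $e\not\to f$. Each step inspects and changes only the subtree at one node. For $e$, the leaves of this subtree afterwards are exactly those that $e$ produces. For $f$, the leaves beforehand are exactly those that $f$ consumes. Hence the two subtrees have no leaf in common. They are therefore disjoint, and the steps commute. ∎

A *rescheduling* of a run is a linear extension of its causal order that is again a run.

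**Definition 3.2 (Threads, Surprises and Levels).** A *thread* of a tree run is a path $e_0\to e_1\to\dots\to e_m$. A read on a thread is a *surprise* if its value differs from that of the previous access on the thread. The *level* $\ell(e)$ of a step $e$ is the largest number of surprises on a thread ending at $e$.

**Lemma 3.2 (Levels).** *In any tree run:*

1. *If $e\le f$ then $\ell(e)\le\ell(f)$.*
2. *Let $r$ be a read, and let $e$ be maximal among the accesses strictly below $r$. If $\ell(e)=\ell(r)$, then $e$ and $r$ have the same value.*

*Proof.* A thread ending at $e$ with $\ell(e)$ surprises can be extended to any step above $e$. This gives (1). In (2), the extension to $r$ has no access between $e$ and $r$. If their values differed, it would have $\ell(e)+1$ surprises. ∎

### 3.3 The Locally Bounded Reachability Problem

**Definition 3.3 (Locally Bounded Backwards Reachability).** A run is *$(k,\iota)$-bounded* if each of its threads has at most $k$ surprises and the run has at most $\iota$ updates. Given a stack tree automaton $\mathcal T_g$ for each $g\in\mathbb G$, let $\mathrm{Pre}^{k,\iota}_g$ be the set of trees $t$ with a $(k,\iota)$-bounded run from $(g,t)$ to some $(g',t')$ such that $t'\in\mathcal L(\mathcal T_{g'})$. The problem is to compute an automaton for each $\mathrm{Pre}^{k,\iota}_g$.

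A thread may write as often as it likes, and may re-read the value it last saw as often as it likes. All runs of the introductory example are $(1,0)$-bounded.

The problem contains the context-bounded problem of [7, Section 5]. A rule $(g,\theta,g')$ there becomes $(\theta,\mathrm{rd}(g))$ if $g=g'$, and $(\theta,\mathrm{upd}(g,g'))$ otherwise. Each surprise on a thread requires a separate change of the register. Thus the runs with at most $\iota$ changes are exactly the $(\iota,\iota)$-bounded runs of the translated system.

## 4 Rescheduling Locally Bounded Runs

In a run, a read or update *reads from* the last store before it.

**Definition 4.1 (Sparse Runs).** A run is *$K$-sparse* if at most $K$ of its stores can be declared *public* so that

1. $e_0$, the last store, all updates, and all stores that an update reads from are public, and
2. if a read $r$ reads from a store $w$ that is not public, then $w<r$ and $\ell(w)=\ell(r)$.

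**Theorem 4.1 (Cutoff).** *Every $(k,\iota)$-bounded run has a $K$-sparse rescheduling with the same final configuration, where*
$$K=(2\iota+2)\cdot 2^{(4(k+1)|\mathbb G|)^{k+1}}.$$

We first prove a combinatorial lemma about words, and then apply it to the sequence of stores of a run.

### 4.1 Convoys

Let $u$ be a word over $\mathbb N\times\mathbb G$. If position $x$ carries the letter $(j,g)$, we say that $j$ *owns* $x$ and that $g$ is the value of $x$. Let $H$ be a non-empty finite interval of $\mathbb N$, whose elements we call *heads*. All heads start to the left of $u$.

In a *move*, each head in some subset of $H$ crosses its next position. At most one head may cross a position that it owns. If one does, the move may *announce* the value of that position. If none does, the move may announce the value of any position of $u$ whose owner is outside $H$. We call the second kind of announcement *borrowed*.

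**Definition 4.2 (Convoys).** A *convoy* for $u$ and $H$ is a sequence of moves that takes every head to the right of $u$ and satisfies the following. Let $\sigma_j(x)$ be the number of the move in which head $j$ crosses $x$. For all positions $x$ and all $j$ with $j-1,j\in H$,
$$\text{some move } s \text{ with } \sigma_{j-1}(x)\le s\le\sigma_j(x) \text{ announces the value of } x.\tag{$*$}$$
The *cost* of a convoy is its number of announcements.

In particular, head $j$ never overtakes head $j-1$. Convoys for $u$ and $v$ with the same heads can be concatenated to give a convoy for $uv$. A one-letter word has a convoy of cost 1, in which all heads cross together and the value is announced. We call this a *joint crossing*.

#### Intuition

Head $j$ will execute the steps of level $j$, and announcements will be public stores. A read of level $j$ need only wait for the lower levels before it takes its value. Hence it can use any announcement made between the passage of head $j-1$ and the passage of head $j$. Borrowed announcements are needed only for the induction.

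Heads that travel together need an announcement at every position. When they are far apart, one announcement serves all positions of that value between them. The difficulty is to separate the heads and bring them together again, since each may need values that only the others own. We do this by parking heads, one at a time, in stretches of the word where they can move freely and supply their values on demand.

### 4.2 Convoys of Bounded Cost

Let $\gamma=|\mathbb G|$, and define
$$C_1=1,\qquad C_h=\left(4h^2\gamma\, C_{h-1}\right)^{(h+1)\gamma}\quad(h\ge2).$$
For $h\ge2$ we have $\log_2(4h^2\gamma)\le 2h\gamma$, and so $\log_2C_h\le 2h\gamma(\log_2C_{h-1}+2h\gamma)$. By induction, $C_h\le 2^{(4h\gamma)^h}$.

**Lemma 4.1 (Convoys of Bounded Cost).** *For every word $u$ and every interval $H$ of $h$ heads, there is a convoy of cost less than $C_h$.*

*Proof.* We use induction on $h$. For $h=1$ condition $(*)$ is empty, so no announcement is needed.

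Let $h\ge2$. By renaming owners, we may assume that $H=\{1,\dots,h\}$ and that every owner outside $H$ is $0$. Then $u$ has at most $(h+1)\gamma$ distinct letters. Call a factor of $u$ *full* if it contains all letters of $u$. Put
$$T=4(h-1)\gamma\,C_{h-1},\qquad N=4h^2\gamma\,C_{h-1}.$$
Note that $T<N$ and $2(h-1)+hT\le N$.

*Passes.* Let $v$ be a full factor, and let $H'$ be a non-empty proper subinterval of $H$. Mark the first and last occurrence in $v$ of each value. At most $2\gamma$ positions are marked, including both ends of $v$. Use a joint crossing at each marked position, and the induction hypothesis on each factor between consecutive marked positions. This gives a convoy for $v$ and $H'$ of cost at most $2\gamma C_{h-1}$. We call it a *pass* of $H'$ over $v$.

*Words with many full factors.* Suppose $u$ is a concatenation of at least $N$ full factors. We show that it has a convoy of cost at most $T$. Write
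$$u=A_2\cdots A_h\;\;S_h\cdots S_1\;\;B_2\cdots B_h,$$
where each $A_j$ and $B_j$ is full, and each $S_j$ is a concatenation of $T$ full factors. The heads move as follows. Nothing is announced outside the passes.

1. Head 1 moves alone to the start of $S_1$.
2. For $j=2,\dots,h$ in turn, heads $j,\dots,h$ make a pass over $A_j$, and then head $j$ moves alone to the start of $S_j$.
3. Head 1 moves alone to the start of $B_2$.
4. For $j=2,\dots,h$ in turn, heads $1,\dots,j-1$ make a pass over $B_j$, and then head $j$ moves alone to the end of $B_j$.

There are $2(h-1)$ passes, and hence at most $T$ announcements.

We must account for the borrowed announcements of the passes. If a pass of $H'$ borrows $g$, then $u$ contains a letter $(i,g)$ with $i\notin H'$. If $i=0$, the announcement remains borrowed. Otherwise, head $i$ is not taking part in the pass and is parked in $S_i$. Just before the announcing move, we advance head $i$ alone until its next position carries $(i,g)$. We then let it cross that position in the announcing move. No other head crosses a position that it owns in this move, since the announcement was borrowed. So the move is legal.

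After $m$ such requests, head $i$ has not passed the end of the $m$th full factor of $S_i$. There are at most $T$ requests. Thus head $i$ stays within $S_i$ until it is moved on in step 3 or 4.

We now check $(*)$ for heads $j-1$ and $j$ and a position $x$ with value $g$. There are three cases.

- *$x$ lies in $A_2\cdots A_{j-1}$ or in $B_{j+1}\cdots B_h$.* Both heads cross $x$ during the same pass, and that pass satisfies $(*)$.
- *$x$ lies in $A_j\cdots A_hS_h\cdots S_j$.* Head $j-1$ crosses $x$ on its way to $S_{j-1}$, before the pass over $A_j$. That pass announces $g$ as head $j$ crosses the first occurrence of $g$ in $A_j$. This occurrence is at or before $x$.
- *$x$ lies in $S_{j-1}\cdots S_1B_2\cdots B_j$.* Head $j$ crosses $x$ after the pass over $B_j$. That pass announces $g$ as head $j-1$ crosses the last occurrence of $g$ in $B_j$. This occurrence is at or after $x$.

*Arbitrary words.* We show by a second induction that a word with at most $a$ distinct letters has a convoy of cost less than $N^a$. This is clear for the empty word. For non-empty $u$, repeatedly remove the shortest full prefix. This gives the arch factorisation
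$$u=u_1b_1\,u_2b_2\cdots u_mb_m\,u_{m+1},$$
where each $b_i$ is a letter, each $u_ib_i$ is full, and none of $u_1,\dots,u_{m+1}$ is full.

If $m\ge N$, we absorb $u_{m+1}$ into the last full factor and obtain a convoy of cost at most $T<N^a$. If $m<N$, we apply the second induction hypothesis to each $u_i$ and use a joint crossing at each $b_i$. The cost is at most
$$(m+1)(N^{a-1}-1)+m<N^a.$$
Taking $a=(h+1)\gamma$ gives $N^a=C_h$, which completes the proof. ∎

### 4.3 From Convoys to Runs

*Proof of Theorem 4.1.* Take a $(k,\iota)$-bounded run, and let $w_1=e_0,w_2,\dots,w_M$ be its stores in order. Let $u$ be the word of length $M$ whose $x$th letter consists of the level and the value of $w_x$. Let $H=\{0,\dots,k\}$.

Call $x$ *special* if $x=1$, or $x=M$, or one of $w_x$ and $w_{x+1}$ is an update. There are at most $2\iota+2$ special positions. Use a joint crossing at each of them, and Lemma 4.1 on the factors in between. We obtain a convoy for $u$ and $H$ of cost at most $(2\iota+2)C_{k+1}\le K$. No announcement is borrowed, since all owners are in $H$.

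*Provisional times.* For a step $e$, let $x(e)$ be the index of the last store at or before $e$ in the given run, and put
$$\tau(e)=\sigma_{\ell(e)}(x(e)).$$
If $e<f$ then $\ell(e)\le\ell(f)$ and $x(e)\le x(f)$, so $\tau(e)\le\tau(f)$. If moreover $f$ is a store, then $x(e)<x(f)$, and so $\tau(e)<\tau(f)$.

The time $\tau(w_x)$ is the move in which the owner of $x$ crosses $x$. Hence distinct stores have distinct times. We declare a store public if its move makes an announcement. Thus each announcement of $g$ is made at the time of a public store with value $g$.

Let $r$ be a read of level $j\ge1$. Its value is that of position $x(r)$. By $(*)$ we can choose a move $s(r)$ that announces this value and satisfies
$$\sigma_{j-1}(x(r))\le s(r)\le\tau(r).$$

*Final times.* We define $\tau'$ by induction along the causal order. For a store, $\tau'(e)=\tau(e)$. For any other step, $\tau'(e)$ is the maximum of all $\tau'(f)$ with $f<e$, together with $s(e)$ if $e$ is a read of positive level.

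By induction, $\tau'(e)\le\tau(e)$ for all $e$. It follows that $e<f$ implies $\tau'(e)\le\tau'(f)$, with strict inequality when $f$ is a store. Also, each $\tau'(e)$ is the time of a unique store, which we denote by $\mathrm{src}(e)$.

Now order the steps by $\tau'$. Among steps with equal times, put the store first and keep the others in their original order. This is a linear extension of the causal order, in which the last store before each read $r$ is $\mathrm{src}(r)$.

*Reads.* We show by induction along the causal order that, for each read $r$, the store $\mathrm{src}(r)$ has the value of $r$ and is either public, or below $r$ and of the same level.

If $r$ has positive level and $\tau'(r)=s(r)$, this holds by the choice of $s(r)$. Otherwise $\tau'(r)=\tau'(f)$ for some $f<r$. A skip step takes its time from a step below it, so we may choose $f$ to be an access. Since $\tau'$ is monotone, we may further choose $f$ maximal among the accesses strictly below $r$.

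If we had $\ell(f)<\ell(r)=j$, then $j\ge1$ and
$$\tau'(f)\le\tau(f)\le\sigma_{j-1}(x(r))\le s(r)<\tau'(r),$$
which is a contradiction. So $\ell(f)=\ell(r)$, and by Lemma 3.2 the accesses $f$ and $r$ have the same value. If $f$ is a store, then $f=\mathrm{src}(r)$ and we are done. If $f$ is a read, then $\mathrm{src}(f)=\mathrm{src}(r)$ and we apply the induction hypothesis to $f$.

*Updates and the final value.* All heads cross a special position $x$ in the same move. Thus $w_x$ is public, and the stores before it in the new order are still exactly $w_1,\dots,w_{x-1}$. It follows that $w_M$ is still the last store. If $w_x$ is an update, then both $x-1$ and $x$ are special, so the last store before $w_x$ is still $w_{x-1}$.

All requirements on the register are therefore met, and its final value is unchanged. By Lemma 3.1, so is the final tree. We have also verified both conditions of Definition 4.1. ∎

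## 5 Backwards Reachability Analysis

We now combine the cutoff with Theorem 2.1. Recall that $n$ and $d$ are fixed.

**Theorem 5.1 (Locally Bounded Reachability).** *Given an order-$n$ GASTRS with a register, automata $(\mathcal T_g)_{g\in\mathbb G}$, and bounds $k,\iota$ in unary, the sets $\mathrm{Pre}^{k,\iota}_g$ are regular. Automata for them are computable*

1. *in $n$-EXPTIME if $k$ and $|\mathbb G|$ are fixed,*
2. *in $(n+1)$-EXPTIME if $k$ is fixed, and*
3. *in $(n+2)$-EXPTIME in general.*

*In the first case, deciding whether a given tree belongs to $\mathrm{Pre}^{k,\iota}_g$ is $n$-EXPTIME-complete.*

A sparse run may still change the register arbitrarily often. We therefore guess only its public stores, and let the leaves check everything else. In what follows, fix an initial value $g$ and a number $K\ge1$.

#### Scenarios

A *scenario* is a sequence $\vec\alpha=\alpha_1,\dots,\alpha_L$ of store actions, with $L\le K$ and values $g_1,\dots,g_L$, such that

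- $\alpha_1=\mathrm{wr}(g)$,
- at most $\iota$ of the actions are updates, and
- if $\alpha_i$ is an update, then it is $\mathrm{upd}(g_{i-1},g_i)$.

The scenario divides time into *slots*, ordered lexicographically. For each $i\le L$ there is a slot $(i,0)$ for the $i$th public store, and a slot $(i,1)$ for the reads from it. If $i<L$ and $\alpha_{i+1}$ is a write, there is also a slot $(i,2)$ for non-public writes and the reads from them.

#### The Algorithm

Take a scenario $\vec\alpha$ and a word $\pi$ that lists $2,\dots,L$ once each, in some order. We build a GASTRS $\mathcal G_{\vec\alpha,\pi}$ without a register. Its control states are those of $\mathbb P$, each *decorated* with a tuple $(\ell,b,z,\beta,v)$. Here $0\le\ell\le k$, $b\in\mathbb G\cup\{\bot\}$, $z$ is a slot, $\beta\in\{0,1\}$, and $v$ is a possibly empty factor of $\pi$. The *initial decoration* is $(0,g,(1,0),1,\varepsilon)$.

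Consider a rule $(\theta,\alpha)\in\mathcal R$ that consumes $m$ leaves. Choose decorations $(\ell_j,b_j,z_j,\beta_j,v_j)$ for these leaves, from left to right, and a slot $z\ge\max_j z_j$. Let $\ell'=\max_j\ell_j$. Let $b'$ be the common value of the $b_j$ with $\ell_j=\ell'$, or $\bot$ if they disagree. We define

- $\ell=\ell'+1$ if $\alpha$ is a read whose value is not $b'$, and $\ell=\ell'$ otherwise;
- $b=b'$ if $\alpha$ is skip, and $b$ is the value of $\alpha$ otherwise;
- $\beta=1$ iff $\alpha$ is a write or $(\ell_j,z_j,\beta_j)=(\ell,z,1)$ for some $j$;
- $v=v_1\cdots v_m$, followed by $i$ if $\alpha$ is an access and $z=(i,0)$.

The choice is *admissible* if $\ell\le k$, the word $v$ is a factor of $\pi$, and one of the following holds:

- $\alpha$ is skip;
- $z=(i,0)$ with $i\ge2$, and $\alpha=\alpha_i$;
- $z=(i,1)$ and $\alpha=\mathrm{rd}(g_i)$;
- $z=(i,2)$, $\alpha$ is a read or a write, and $\beta=1$.

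For each admissible choice we add a copy of $\theta$ that consumes leaves with the chosen decorations. It decorates the first leaf it produces with $(\ell,b,z,\beta,v)$, and any others with $(\ell,b,z,\beta,\varepsilon)$.

A decorated tree is a *target* if erasing the decorations gives a tree in $\mathcal L(\mathcal T_{g_L})$, and the words $v$ on its leaves, read from left to right, spell $\pi$. Let $U_{\vec\alpha,\pi}$ be the set of trees which, once every leaf is given the initial decoration, can reach a target in $\mathcal G_{\vec\alpha,\pi}$. The algorithm returns the union $U$ of all the sets $U_{\vec\alpha,\pi}$.

#### Intuition of the Algorithm

The components $\ell$ and $b$ compute levels, with $b$ recording the value that can be read without raising the level. The component $z$ guesses when a step takes place. The bit $\beta$ certifies that a read can be served by a write in its own causal past. Finally, the words $v$ check that each public store is performed exactly once. Guessing $\pi$ in advance keeps the number of these words polynomial in $K$.

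#### Correctness

**Property 5.1 (Correctness of the Translation).** *The set $U$ is contained in $\mathrm{Pre}^{k,\iota}_g$, and it contains every tree whose membership in $\mathrm{Pre}^{k,\iota}_g$ is witnessed by a $K$-sparse run. It is regular, and computable in time $\exp_n$ of a polynomial in $K$ and the input size.*

*Proof.* The two inclusions are Lemmas A.3 and A.2.

There are at most $3K$ slots and at most $K^2$ factors of $\pi$. Since $d$ is fixed, $\mathcal G_{\vec\alpha,\pi}$ has polynomial size. The targets are accepted by an automaton of polynomial size, which pairs the state of $\mathcal T_{g_L}$ at each node with the concatenation of the words on the leaves below it. Only factors of $\pi$ need to be stored.

We apply Theorem 2.1 to this system and automaton. In the result, we let each $p\in\mathbb P$ behave as $p$ with the initial decoration. This gives an automaton for $U_{\vec\alpha,\pi}$. The number of pairs $(\vec\alpha,\pi)$ is exponential in a polynomial of $K$ and $|\mathbb G|$. As $n\ge1$, taking the union stays within the time bound. ∎

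*Proof of Theorem 5.1.* Take $K$ as in Theorem 4.1. A rescheduling has the same threads and updates as the original run, so it is again $(k,\iota)$-bounded. Hence $U=\mathrm{Pre}^{k,\iota}_g$. In the three cases, $K$ is respectively polynomial, exponential and doubly exponential in the input size. Hardness follows from Theorem 2.1 by giving every rule the action skip. ∎

We remark that the context-bounded problem of [7] is shown there to be decidable, with no complexity bound. Under the translation of Section 3.3, its runs have at most $\iota+1$ stores, so we may take $K=\iota+1$. For fixed arity and unary $\iota$, Property 5.1 therefore solves it in $n$-EXPTIME, even when $\mathbb G$ is part of the input.

## 6 Limits of Local Bounds

Our restriction counts what a thread notices, bounds updates globally, and allows one register. We show that changing any one of these choices leads to undecidability. A GASTRS with two registers is defined as in Definition 3.1, except that each access names one register. When counting the actions on a thread, we ignore $e_0$.

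**Theorem 6.1 (Undecidability).** *It is undecidable whether a given configuration can reach a given regular set of trees, for order-1 systems with binary forks and no joins, in each of the following classes.*

1. *There is one register and there are no updates. Every thread of every run has at most one write.*
2. *There is one register and there are no reads. Every thread of every run has at most one update.*
3. *There are two registers and there are no updates. Every thread of every run has at most two reads.*

The third case shows that the cutoff depends on there being only one register. With two, the threads can hand over a token so that at every moment some register holds a value that cannot be recreated. A writer that runs ahead destroys the token. Thus even threads that never read can be kept in step. The proof is in Appendix B.

We also show, in Appendix C, that the cutoff must be exponential in the number of values.

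**Proposition 6.1 (Lower Bound on the Cutoff).** *For every $m$ there is a $(2,0)$-bounded run over $2m+1$ values that has no $K$-sparse rescheduling with $K<2^{m+1}-2$.*

## 7 Conclusions and Future Work

For annotated stack trees sharing one register, with boundedly many atomic updates, a bound on the changes noticed by each thread is enough to keep backwards reachability regular. The cutoff behind this result uses only the causal order of a run, and so may be useful for other models of threads.

We leave open whether the cutoff must be doubly exponential when $k$ varies, and the exact complexity of reachability when the register is part of the input. It would also be interesting to find a version of the cutoff for infinite runs.

## A Completeness and Soundness of the Translation

**Definition A.1 (Slottings).** Let $\vec\alpha$ be a scenario. A *slotting* of a tree run from $(g,t)$ is a map from its steps to slots, monotone for the causal order, such that for all $i$:

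- **(S0)** Exactly one access has slot $(i,0)$, and its action is $\alpha_i$. For $i=1$ it is $e_0$.
- **(S1)** Every access with slot $(i,1)$ is a read of $g_i$.
- **(S2)** Every access with slot $(i,2)$ is either a write, or a read that lies above a write of the same slot and level.

**Lemma A.1 (Meaning of the Decorations).** *A tree $t$ belongs to $U_{\vec\alpha,\pi}$ for some $\pi$ iff there is a tree run from $(g,t)$ to a tree in $\mathcal L(\mathcal T_{g_L})$ that has all levels at most $k$ and has a slotting for $\vec\alpha$.*

*Proof.* Take any tree run, with any monotone assignment of slots that gives $e_0$ the slot $(1,0)$. Compute decorations by the formulas of Section 5, ignoring admissibility. We claim that a leaf produced by a step $e$ is decorated as follows.

- $\ell$ and $z$ are the level and slot of $e$.
- Consider the threads ending at $e$ with $\ell$ surprises. If their last accesses all have the same value, then $b$ is that value. Otherwise $b=\bot$.
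- $\beta=1$ iff some write $w\le e$ has the level and slot of $e$.

This holds for $e_0$. For any other $e$, the threads ending at $e$ extend the threads ending at the producers of the leaves it consumes. Their largest number of surprises before $e$ is $\ell'$. This maximum increases exactly when $e$ is a read and some thread attaining it last accessed a different value. That happens exactly when the value of $e$ is not $b'$. This proves the claim for $\ell$, and the claim for $b$ follows directly.

For $\beta$, suppose $w<e$ has the level and slot of $e$. Then $w\le f\to e$ for some $f$, and by monotonicity $f$ has that level and slot too. So the bit is passed on from $f$. The converse is immediate.

Next, no step deletes or copies an index in the words $v$. Hence the final concatenation contains $i$ once for each access other than $e_0$ in slot $(i,0)$. Moreover, words are never split, so every word $v$ that occurs is a factor of the final concatenation.

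Now take a run of $\mathcal G_{\vec\alpha,\pi}$ from the initially decorated $t$ to a target. Erasing decorations gives a tree run with levels at most $k$ and a monotone assignment of slots. Admissibility and the final word $\pi$ give (S0), (S1) and (S2). Conversely, take a slotted tree run with levels at most $k$, and let $\pi$ be its final concatenation. By (S0), $\pi$ lists $2,\dots,L$ once each. Every step is then admissible, and the final tree is a target. ∎

**Lemma A.2 (Completeness).** *If $t\in\mathrm{Pre}^{k,\iota}_g$ is witnessed by a $K$-sparse run, then $t\in U$.*

*Proof.* Let $\alpha_1,\dots,\alpha_L$ be the actions of the public stores, in order. By condition 1 of Definition 4.1, they form a scenario and the final value of the register is $g_L$.

Give the $i$th public store the slot $(i,0)$. Give the steps after it, and before the next store, the slot $(i,1)$. Give any remaining steps before the next public store the slot $(i,2)$. By condition 1, there are no such remaining steps if $i=L$ or $\alpha_{i+1}$ is an update, so only existing slots are used.

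The assignment follows the order of the run, and so it is monotone. Conditions (S0) and (S1) are immediate. A read in slot $(i,2)$ reads from a non-public write in the same slot, so (S2) follows from condition 2. We conclude by Lemma A.1. ∎

**Lemma A.3 (Soundness).** *We have $U\subseteq\mathrm{Pre}^{k,\iota}_g$.*

*Proof.* Take a slotted tree run as in Lemma A.1. It has levels at most $k$ and at most $\iota$ updates. By Lemma 3.1, it suffices to find a linear extension that meets all requirements on the register and ends with the value $g_L$.

Order the steps by slot, and within each slot $(i,2)$ by level. This respects the causal order, since slots and levels are monotone. Within the slots $(i,0)$ and $(i,1)$, use any linear extension. The reads in $(i,1)$ then succeed. If $\alpha_{i+1}$ is an update, it succeeds because there is no slot $(i,2)$. The final value is $g_L$ because there is no slot $(L,2)$.

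It remains to order the set $E$ of steps with a given slot $(i,2)$ and a given level. Begin with any linear extension of $E$. Keep the writes in this order. Assign every other step to the last write of $E$ that is causally below it, and place the steps assigned to a write directly after that write, in their existing order. Steps with no write of $E$ below them go at the start, in their existing order. By (S2), these are skip steps. The result is again a linear extension, because $e<f$ implies that every write at or below $e$ is below $f$.

Let $r\in E$ be a read, assigned to the write $w$. Choose a longest chain of accesses $w=f_0<f_1<\dots<f_m=r$. Each $f_{j-1}$ is then maximal among the accesses strictly below $f_j$. By monotonicity, the whole chain lies in $E$. Since $E$ has no updates and $w$ is the last write below $r$, the steps $f_1,\dots,f_m$ are reads. By Lemma 3.2 they all have the value of $w$. Hence $r$ succeeds. ∎

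## B Undecidability of the Variations

We prove Theorem 6.1. It is undecidable whether two context-free languages $L_1,L_2\subseteq\Gamma^*$ intersect. By appending an end marker, we may assume that their words are non-empty and that none is a proper prefix of another. The values $0$, $\#$, go and hold below are distinct and not in $\Gamma$.

In each reduction, the initial tree has two leaves $P$ and $Q$ that simulate pushdown automata. The leaf $P$ generates some $a_1\cdots a_m\in L_1$ and runs a fixed piece of code $P(a_i)$ for each letter. Likewise, $Q$ generates some $b_1\cdots b_{m'}\in L_2$ and runs $Q(b_i)$. The instruction $\mathrm{spawn}(c)$ is a binary fork. Its first child continues as the parent, and its second child, a *helper*, runs the code $c$.

Each leaf enters the control state *done* when it has finished. The target is the regular set of trees whose leaves are all in this state. We show in each case that the target is reachable iff $L_1\cap L_2\ne\emptyset$. The restrictions on threads can be read off the code.

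### B.1 One Write per Thread

The register initially holds $0$, and
$$P(a):\ \mathrm{spawn}(\mathrm{wr}(a));\ \mathrm{rd}(a);\ \mathrm{rd}(\#)\qquad\qquad Q(b):\ \mathrm{rd}(b);\ \mathrm{spawn}(\mathrm{wr}(\#));\ \mathrm{rd}(\#).$$
If the two words are equal, then $P$ and $Q$ can both read each value as it is written.

Conversely, suppose the target is reached. There are $m$ writes of letters and $m'$ writes of $\#$. The reads of $P$ alternate between letters and $\#$, so they read from distinct writes. This gives $m\le m'$. The same argument for $Q$ gives $m'\le m$. Thus both read from all the writes of letters, in order, and the two words are equal.

### B.2 One Update per Thread

The register initially holds $0$, and
$$P(a):\ \mathrm{wr}(\#);\ \mathrm{spawn}(\mathrm{upd}(a,0))\qquad\qquad Q(b):\ \mathrm{spawn}(\mathrm{upd}(\#,0));\ \mathrm{wr}(b).$$
If the words are equal, we perform $\mathrm{wr}(\#)$, $\mathrm{upd}(\#,0)$, $\mathrm{wr}(b_i)$, $\mathrm{upd}(a_i,0)$ for each $i$ in turn.

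Conversely, suppose the target is reached. In the sequence of stores after $e_0$, each update directly follows a write of the value it expects. There are $m+m'$ updates and $m+m'$ writes, so each write is directly followed by an update. Counting those that involve $\#$ gives $m=m'$.

The update after the $i$th write of $P$ is the $i$th update of $\#$. By then $Q$ has spawned at least $i$ helpers. Hence, for $i\ge2$, the $(i-1)$th write of $Q$ precedes the $i$th write of $P$. Similarly, at the update after the $i$th write of $Q$, the leaf $P$ has spawned at least $i$ helpers. Hence the $i$th write of $P$ precedes the $i$th write of $Q$.

The writes of $P$ and $Q$ therefore alternate. So the update after the $i$th write of $Q$ is made by one of the first $i$ helpers of $P$. By induction on $i$, it is made by the $i$th. Thus $a_i=b_i$ for all $i$.

### B.3 Two Registers

Let the registers be $X$ and $Y$, initially holding $0$ and hold respectively. We write $X{=}g?$ for a read and $X{:=}g$ for a write. The code is
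$$\begin{aligned}
P(a):\quad &X{:=}0;\ \ \mathrm{spawn}(X{=}\mathrm{go}?;\ X{:=}\mathrm{hold};\ Y{=}\mathrm{hold}?;\ Y{:=}a);\ \ Y{:=}0\\
Q(b):\quad &X{:=}0;\ \ Y{:=}0;\ \ \mathrm{spawn}(Y{=}b?;\ Y{:=}\mathrm{hold};\ X{=}\mathrm{hold}?;\ X{:=}\mathrm{go}).
\end{aligned}$$
Number the instructions of a helper from 1 to 4. Let $h_{2i-1}$ and $h_{2i}$ be the $i$th helpers of $P$ and $Q$ respectively. The initial tree has a third leaf $h_0$, whose only instruction is $X{:=}\mathrm{go}$. We regard this as its instruction 4.

Call the writes of $0$ *erasures*, and number those of $P$ and those of $Q$ separately. Let $Z_j$ be $X$ for odd $j$ and $Y$ for even $j$. A $j$th erasure is then a write to $Z_j$. For $j\ge1$, the helper $h_j$ is spawned just after the $j$th erasure of its parent. Its instructions 1 and 2 access $Z_j$, and its instructions 3 and 4 access $Z_{j+1}$.

Suppose the words are equal. For $j=1,\dots,2m$ in turn, let $P$ and $Q$ make their $j$th erasures and let $h_j$ be spawned. Then let $h_{j-1}$ perform instruction 4, and let $h_j$ perform instructions 1 to 3. Finally, $h_{2m}$ performs instruction 4. All reads succeed, and the target is reached.

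Conversely, suppose the target is reached. We prove the following by induction, for $1\le j\le2\min(m,m')$.

- $(\mathrm{A}_j)$ No $(j+1)$th erasure occurs before instruction 2 of $h_j$.
- $(\mathrm{B}_j)$ Instruction 1 of $h_j$ reads from instruction 4 of $h_{j-1}$.

Suppose $(\mathrm A_j)$ fails, and consider the moment after the earliest $(j+1)$th erasure. Then $Z_{j+1}=0$, and no helper with index greater than $j$ exists yet. Consider the helpers $h_i$ with $i\le j$.

- If $i\ge1$ has the parity of $j+1$, then $h_i$ writes to $Z_{j+1}$ in instruction 2. It has already done so, by $(\mathrm A_i)$. If $i=0$ has this parity, then $h_0$ never writes to $Z_{j+1}$.
- If $i\le j-2$ has the parity of $j$, then $h_i$ writes to $Z_{j+1}$ in instruction 4. It has already done so, by $(\mathrm B_{i+1})$ and $(\mathrm A_{i+1})$.
- The helper $h_j$ has not yet performed instruction 3.

So every future write of a non-zero value to $Z_{j+1}$ must be preceded by a future read of a non-zero value from $Z_{j+1}$. Hence $Z_{j+1}$ holds $0$ forever, and $h_j$ never passes instruction 3. This contradicts reaching the target, and proves $(\mathrm A_j)$.

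For $(\mathrm B_j)$, instruction 1 of $h_j$ reads go or a letter from $Z_j$. This value was written by instruction 4 of some $h_i$, where $i$ has the parity of $j-1$. By $(\mathrm A_j)$, no helper with index greater than $j$ exists yet, so $i\le j-1$. Suppose $i\le j-3$. By $(\mathrm B_{i+1})$ and $(\mathrm A_{i+1})$, the write precedes every $(i+2)$th erasure. It is then overwritten, at the latest by the $j$th erasure of the parent of $h_j$, before $h_j$ starts. Hence $i=j-1$.

Finally, $(\mathrm B_{2i})$ gives $a_i=b_i$ for all $i\le\min(m,m')$. One word is thus a prefix of the other, and so they are equal. This completes the proof of Theorem 6.1. ∎

## C Lower Bound on the Cutoff

We prove Proposition 6.1. We write $;$ for sequential composition, and $\parallel$ for a fork whose branches are joined when they finish. Over the values $0,x_1,y_1,\dots,x_m,y_m$, define programs by $F_0=\mathrm{skip}$ and
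$$F_i=\big(F_{i-1};\ \mathrm{wr}(y_i)\big)\ \parallel\ \big(\mathrm{rd}(y_i);\ \mathrm{rd}(x_i)\big)\ \parallel\ \big(\mathrm{wr}(x_i);\ F_{i-1}\big).$$
Each $F_i$ can be implemented with binary forks and joins, using one control state per program point. A thread passes through only one of the three branches, so by induction it has at most two reads.

The program $F_i$ has a complete run from any register value. We run the first copy of $F_{i-1}$, then $\mathrm{wr}(y_i)$, $\mathrm{rd}(y_i)$, $\mathrm{wr}(x_i)$ and $\mathrm{rd}(x_i)$, and then the second copy.

We claim that in every complete run of $F_i$ from a value outside $\{x_1,y_1,\dots,x_i,y_i\}$, each of the $2^{i+1}-2$ writes of $F_i$ is read by a step that is not causally above it. This is trivial for $i=0$.

For $i\ge1$, the values $y_i$ and $x_i$ are written once each. The middle branch must therefore read from these two writes, and it is not causally above either of them. Since it reads $y_i$ first, $\mathrm{wr}(y_i)$ precedes $\mathrm{wr}(x_i)$. Thus the first copy of $F_{i-1}$ finishes before any other write takes place. The second copy starts from the value $x_i$, after all other writes. The induction hypothesis applies to both copies, which proves the claim.

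Now take a complete run of $F_m$ from the value $0$. It is $(2,0)$-bounded. By the claim and condition 2 of Definition 4.1, all $2^{m+1}-2$ writes of $F_m$ must be public in any sparse rescheduling. ∎
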